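# Finding the $M$ Most Probable Configurations Is Quasi-Polynomial or NP-Hard for Every Fixed Set of Finite-Valued Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to find the $M$ most probable configurations of a graphical model is to fix some variables and optimize over the rest. This step can be NP-hard even when the top $M$ configurations can be found far more quickly. The classification of MAP inference therefore does not say when the $M$-best problem is tractable. We answer this question, up to quasi-polynomial time, for every fixed finite set of factor types on any finite set of states. The factors may carry arbitrary nonnegative rational weights, but hard constraints are excluded.

Either the problem is NP-hard for a constant $M$, or the top $M$ configurations of an $N$-variable model can be found in time $2^{\mathrm{polylog}(NM)}$ times a polynomial in the input length. In the second case a linear programming relaxation of polylogarithmic level gives the exact value of every conditional max-marginal that is better than the $(M+1)$th configuration.

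## 1 Introduction

Yanover and Weiss [20] showed how to find the $M$ most probable configurations (MPCs) from $2M$ calculations of max-marginals. They observed that approximate max-marginals often work as well, and asked for bounds that would turn this observation into a provable algorithm. Later methods use linear programming relaxations [4, 7]. Behind this work lies a basic question: for which kinds of factors can the top $M$ configurations be found on arbitrary loopy graphs?

For $M=1$ and finite-valued factors, Thapper and Živný [18] proved that the problem is either solved by the basic linear program or NP-hard. The partitioning schemes of Lawler [14], Nilsson [16] and Yanover and Weiss extend tractability to every $M$, provided that optimization stays easy after conditioning.

This proviso hides the difficulty. Consider the ferromagnetic three-state Potts model without external fields. Its best configurations are constant, and conditioning on three variables gives the NP-hard multiway cut problem [6]. Yet its top $M$ configurations can be found in quasi-polynomial time, as we shall see. Now consider a binary factor that penalizes odd parity of three variables. The best configuration is again trivial, but finding the second best includes the minimum distance problem for codes.

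The closest earlier work is that of Fulla, Uppman and Živný [8], who classified the problem of finding the best nonconstant configuration of binary variables. They found a tractable class built on set difference and near-minimum cuts [10], and they used minimum distance for hardness. Both ideas reappear below. Matl and Živný [15] extended the tractable class to larger domains. Cuts can be listed in order of weight [19], and enumeration without conditioning has been studied for hard constraints [17]. None of these results classifies the $M$-best problem.

We give a classification for any number of states, with $M$ part of the input and no restriction on weights, ties or energy gaps. We first state the theorem and its algorithm. We then give two algebraic conditions and show that violating either one causes NP-hardness. Finally we show that, under both conditions, an error in the relaxed max-marginals would force the existence of more than $M$ good configurations.

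## 2 An exact MPCs algorithm

Fix a finite set $D$ of labels and a finite set $\Gamma$ of functions $\gamma:D^r\to\mathbb Q$. A *model* on $N$ variables is given by

$$\Pr(x)\propto e^{-E(x)},\qquad E(x)=\sum_c w_c\,\gamma_c(x_c).$$

Here $\gamma_c\in\Gamma$, and $x_c$ is a list of $r$ variables, possibly with repetitions. The weights $w_c\ge0$ are written in binary. By scaling, we take all factor values and weights to be integers. After merging identical terms there are $O(N^r)$ of them.

Let $m_1,m_2,\dots$ be the configurations in order of increasing energy, with ties broken arbitrarily. All constants below depend only on $\Gamma$.

### 2.1 Relaxed max-marginals

In terms of energy, the max-marginal of a partial assignment $\pi$ is

$$\mathsf{MM}(\pi)=\min\{E(x):x\text{ extends }\pi\}.$$

A *$k$-local distribution* is a consistent family of rational probability distributions on the sets of at most $k$ variables. It defines an expectation $\tilde{\mathbb E}$ for sums of functions of $k$ variables. We call it *$t$-feasible* if

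$$\tilde{\mathbb E}\big[1_\sigma\,(t-E)^j\big]\ge0\quad\text{for all partial assignments }\sigma\text{ and all }j\text{ with }|\sigma|+rj\le k. \tag{1}$$

This is the Sherali–Adams relaxation with the objective included among the constraints, as in [11], together with its powers. Conditioning on values of $i$ variables that have positive probability gives a $t$-feasible $(k-i)$-local distribution.

Let $\mathsf{MM}_k(\pi)$ be the least integer $t$ for which some $t$-feasible $k$-local distribution gives each value in $\pi$ probability one. It is a lower bound on $\mathsf{MM}(\pi)$ and is computed by linear programs of size $N^{O(k)}$.

**Theorem.** *Let $\Gamma$ be a finite set of rational-valued factor types on a finite set $D$.*

*(a) Suppose that $\Gamma$ satisfies conditions (C1) and (C2) of section 3.2. Then there is a constant $C$ with the following property. If at most $M$ configurations have energy at most the integer $t$, and $k=\lceil(C+\log NM)^C\rceil$, then for every $\pi$,*

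$$\mathsf{MM}_k(\pi)\le t\iff\mathsf{MM}(\pi)\le t. \tag{2}$$

*Moreover, the $M$ MPCs can be found deterministically in time $2^{\mathrm{polylog}(NM)}$ times a polynomial in the input length.*

*(b) Otherwise, finding the $M_0=|D|^{2^{|D|}}+1$ MPCs is NP-hard under Turing reductions.*

In case (a), $\mathsf{MM}_k(\pi)=\mathsf{MM}(\pi)$ whenever either is below $E(m_{M+1})$.

### 2.2 The algorithm

**The procedure $\mathsf{LIST}(t,M)$:**

- *Initialization.* Start with the empty assignment.
- *For $i=1:N$.* Extend each current assignment to variable $i$ in every way. Keep the extensions $\pi$ with $\mathsf{MM}_k(\pi)\le t$. If more than $M$ remain, stop and report "too many".
- Output the remaining configurations.

*Claim 1:* Equation (2) implies the running time in part (a).

*Proof:* Prefixes of configurations with energy at most $t$ are never discarded. So if there are more than $M$ such configurations, the procedure reports this. Otherwise, by (2), only these prefixes survive and the output is exact.

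Use binary search to find the least $t$ such that at least $M$ configurations have energy at most $t$. Then $\mathsf{LIST}(t-1,M)$ gives all those of smaller energy.

To complete the list, repeatedly identify two variables, as long as at least $M$ configurations of energy at most $t$ remain. When this is no longer possible, each pair of variables agrees in fewer than $M$ of them. Every configuration of more than $|D|$ variables has an agreeing pair. So between $M$ and $N^2M+|D|^{|D|}$ remain, and one more call lists them. □

## 3 The boundary of tractability

### 3.1 Frames and operations

We combine configurations by applying an operation at each variable. The operation may depend on a *sort* assigned to the variable. We use a set of at most $2^{|D|}$ sorts.

A *frame* $K$ assigns to each sort a nonempty family of nonempty subsets of $D$, called *faces*, which is closed under taking nonempty subsets. The labels that occur are its *vertices*. We require some sort to have at least two vertices. A frame with one maximal face per sort is a *box*. A *point* is a choice of one label for each sort.

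Let $K^j$ be the set of pairs consisting of a sort and a $j$-tuple whose entries lie in one face of that sort. An *operation* is a map $f:K^j\to D$. We suppress sorts in the notation.

- The operation is *trivial* if it is constant on each sort. We then regard it as a point.
- Its *diagonal* is the unary operation $f(x,\dots,x)$.
- Its *image* $f(K)$ is the frame generated by the sets $f(F^j)$ for faces $F$.

A *fractional polymorphism* is a distribution $\omega$ on $j$-ary operations such that

$$\mathbb E_{f\sim\omega}\,\gamma\big(f(\bar a_1),\dots,f(\bar a_r)\big)\le\frac1j\sum_{i=1}^j\gamma(a_{1i},\dots,a_{ri}) \tag{3}$$

for all $\gamma\in\Gamma$ and all $\bar a_1,\dots,\bar a_r\in K^j$ of any sorts. We call the tuples on the right the *rows*. The arity of $\omega$ can be increased by selecting its arguments at random. We therefore ignore dummy arguments and mix different arities freely.

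Call $\omega$ *balanced* if every trivial operation in its support is the diagonal of a nontrivial operation in its support. The nontrivial operations in such supports are *admissible*. Their images are the *descendants* of $K$, which include $K$ itself.

Let $U(K)$ be the set of points that are diagonals of admissible operations. Such an operation forgets identical inputs but detects some differences between inputs, as the symmetric difference of two cuts does. We call $K$ *tied* if $U(K)$ is empty, and *untied* otherwise.

*Closure lemma:* A nontrivial diagonal of an admissible operation is admissible. If $f$ is admissible on $K$ and $g$ is admissible on $f(K)$, then $g\circ f$, with $f$ applied to disjoint blocks of arguments, is admissible with image $g(f(K))$.

*Proof:* Let $\omega$ be balanced and contain $f$. Taking diagonals preserves (3), and the mixture of $\omega$ with its diagonal distribution is balanced.

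For the second statement, let $\omega'$ be balanced and contain $g$. Draw an operation from $\omega$. If it is $f$, apply it to all blocks and follow it by a draw from $\omega'$. Otherwise apply it to a random block. This satisfies (3). Composition with $f$ preserves nontriviality and constant diagonals, so the mixture with $\omega$ is balanced. □

Thus $U(K')\subseteq U(K)$ for every descendant $K'$, and descendants of tied frames are tied. A frame is *terminal* if it is a descendant of each of its descendants. Every frame has a terminal descendant, because there are finitely many frames. For terminal $K$, an admissible operation from a descendant onto $K$ is called a *return*.

### 3.2 The two conditions

Fix a point $0$ whose labels are vertices of $K$. Given sorts for the arguments of $\gamma$, write $\gamma(0)$ for its value at this point. A tuple $y$ is *satisfied* if $\gamma(y)\le\gamma(0)$, and *violated* otherwise.

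- An operation is *safe* if it maps satisfied rows to a satisfied tuple, for every $\gamma$ and all sorts.
- $K$ is *grounded* if $\gamma(y)\ge\gamma(0)$ for every $\gamma$ and every tuple $y$ of vertices of any one descendant.
- $K$ is *pointed* if $0$ lies in every maximal face.

Safety is preserved by composition, by identifying arguments and, in a pointed frame, by substituting $0$.

An operation $f$ on a pointed frame is *absorbing* in an argument if setting that argument to $0$ always gives $f(0,\dots,0)$. A *minimal restriction* of a nontrivial operation sets as many arguments as possible to $0$ while keeping it nontrivial. It is absorbing in each remaining argument. A *meet* is a nontrivial safe operation with at least two arguments that is absorbing in each.

The conditions of the theorem are:

**(C1)** Every tied frame has, in every arity, a fractional polymorphism supported on symmetric operations with nontrivial diagonals.

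**(C2)** Every grounded pointed frame without tied descendants has a meet.

As an example, take the Potts factor. A frame with a two-element face is untied: mix the constant $1$ with a small weight on the operation that returns $1$ if $x=y$ and $2$ otherwise. The other frames satisfy (C1) trivially. In (C2), groundedness forces $0$ to be the same label in all sorts, and "$x$ if $y\ne0$, otherwise $0$" is a meet.

*Ground lemma:*

1. If $K$ is grounded and $f$ is admissible, then $f$ is safe and $f(K)$ is grounded at $f(0,\dots,0)$. This point has the same factor values as $0$.
2. If $K$ is grounded and untied, every nontrivial safe operation is admissible.
3. An untied terminal frame $K$ has an admissible operation $\zeta$ with image $K$ and constant diagonal $0$. It is grounded and pointed at $0$.

*Proof:* (1) Apply (3) to satisfied rows. Every output of a balanced distribution is a vertex tuple of a descendant, so its value is at least $\gamma(0)$. The average is at most $\gamma(0)$, so equality holds throughout.

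(2) Let $g$ be admissible with constant diagonal $z$, and let $f$ be nontrivial and safe. Give $f$ and $g$ weight $\varepsilon$ each, and give the rest to $z$. If all rows are satisfied, so are all outputs. Otherwise the right side of (3) is at least $\gamma(0)+1/j$, and a small $\varepsilon$ suffices.

(3) Follow an admissible operation with constant diagonal by a return. This gives $\zeta$, and every maximal face of its image contains $0$. Fix $\gamma$ and the sorts, and let $y$ minimize $\gamma$ over the vertex tuples of all descendants. A return followed by $\zeta$ maps identical rows $y$ to $0$. By (3), $0$ is also a minimizer. □

Images of pointed frames are pointed. By part 1 we may keep writing $0$ for the image of the point, and "safe" has the same meaning on all descendants. In part 3 we always follow returns by $\zeta$, so that they send $0$ to $0$.

### 3.3 Hardness

We use two published results.

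- For any finite set of rational-valued functions on a finite domain, either minimizing their weighted sums is NP-hard, or they have a fractional polymorphism supported on symmetric operations in every arity ([18, Theorem 6] and [13, Theorem 5]).
- For every prime $p$, the minimum distance of a linear code over $\mathbb F_p$ is NP-hard to approximate within any constant factor [5, 3].

Our use of duality and Markov chains on operations follows [18].

Consider a model whose variable set is a union of copies of $K^j$. The copies may overlap, and they all share the constant tuples. A configuration assigns an operation to each copy, and all these operations have the same diagonal.

*Gadget lemma:* There is a largest support $\mathcal A$ of a balanced $j$-ary fractional polymorphism. Call a configuration *proper* if every copy receives a member of $\mathcal A$ and some copy is nontrivial. If proper configurations exist, minimizing such a model over them reduces to finding $M_0$ MPCs.

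*Proof:* Let $\mathcal X_0$ contain all operations. Let $\mathcal Y_i$ be the union of the supports of all fractional polymorphisms supported in $\mathcal X_{i-1}$. Obtain $\mathcal X_i$ from $\mathcal Y_i$ by deleting each trivial operation that is not the diagonal of a nontrivial member. Every balanced support survives, so the sequence stabilizes at the required set $\mathcal A$.

Apply strict complementarity to the homogeneous system (3), with one unknown for each member of $\mathcal X_{i-1}$. The dual multipliers are the weights of a model $G_i$ on $K^j$. After subtracting its average over the projections, $G_i$ is zero on $\mathcal Y_i$ and positive on $\mathcal X_{i-1}\setminus\mathcal Y_i$.

Sum each $G_i$ over the copies. All these sums vanish on proper configurations. Now take a configuration that has a nontrivial copy but is not proper. Let $i$ be the first index for which some copy lies outside $\mathcal X_i$. The earlier sums vanish, and all terms of the $i$th sum are nonnegative. If that sum vanished, all copies would lie in $\mathcal Y_i$. Each trivial copy equals the diagonal of the nontrivial copy, so all would lie in $\mathcal X_i$. Hence the $i$th sum is positive.

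Add the sums to the model with large, rapidly decreasing weights. The best configuration with a nontrivial copy is then the best proper one. Fewer than $M_0$ configurations have only trivial copies. □

*Claim 2:* If (C1) fails, finding $M_0$ MPCs is NP-hard.

*Proof:* On a tied frame, the admissible unary operations form the support of a unary fractional polymorphism. Compose successive draws from these distributions. The result is a finite Markov chain on maps $\psi$, in which no $\gamma(\psi(y))$ increases in expectation. These values are therefore constant on recurrent classes.

If (C1) held for the images of all recurrent maps, composing with the limiting distribution would give it for the original frame. So (C1) fails for some tied frame $K$ on which every admissible unary operation preserves all factor values.

Take $j=|D|$, and for each face $F$ fix a tuple $\bar a_F$ that lists it. For admissible unary $\varphi$, put

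$$L^\varphi_F=\{f(\bar a_F):f\in\mathcal A\text{ has diagonal }\varphi\}.$$

This set contains $\varphi(F)$, and equals it when $F$ is a singleton. For a model $I$ whose variables are tagged by faces, let $\mathrm{opt}_\varphi(I)$ be its optimum with these lists. Attach a copy of $K^j$ to each variable at $\bar a_F$. The gadget lemma then computes $\min_\varphi\mathrm{opt}_\varphi(I)$.

Choose $I_0$ whose set of minimizing $\varphi$ is minimal under inclusion. All these $\varphi$ have the same optimum on every $I$. Otherwise the disjoint union of $I$ with a heavily weighted $I_0$ would have a smaller set of minimizers. Fix one such $\varphi$. The same disjoint union lets us compute $\mathrm{opt}_\varphi(I)$ for every $I$.

Apply the first cited result on the domain $\prod_FL^\varphi_F$, to the functions obtained by letting each argument of a $\gamma$ read one coordinate. Its instances split into tagged models, so its hard case proves the claim.

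In the other case, take a symmetric fractional polymorphism on the product. Fixing the other coordinates of the inputs and projecting the output gives random symmetric operations $s_F$ on the lists. Define $f(\bar a)=s_F(\varphi(\bar a))$, where $F$ is the set of entries of $\bar a$. These operations are symmetric, have diagonal $\varphi$ and satisfy (3). This contradicts the choice of $K$. □

*Claim 3:* If (C2) fails, finding $M_0$ MPCs is NP-hard.

*Proof:* A meet on a descendant gives a meet on the original frame, by composition and minimal restriction. So we may take the frame $K$ without a meet to be terminal, with the fewest faces among its descendants, and with $0$ as in the ground lemma.

An *axis* of an operation is obtained by setting all but one argument to $0$. Since there are no meets, every nontrivial safe operation on $K$ or a descendant has a nontrivial axis.

Let $\mathcal C$ consist of the safe operations that fix $0$ and preserve each maximal face. By minimality, its nontrivial members map onto each maximal face. Suppose a nontrivial safe $f$ fixes $0$ and has image inside $K$. A nontrivial axis $\pi$ of $f$ permutes the vertices and faces of $K$, and $\pi^{-1}f\in\mathcal C$. Using an axis of a return, we conclude:

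$(*)$ For each admissible $f$ there is a safe unary $\rho$ such that $\rho f$ is a nontrivial member of $\mathcal C$.

*A vector space.* This step follows the theory of subtractive algebras [1]. Apply $(*)$ to $\zeta$, keep the argument of a nontrivial axis, identify the others, and invert that axis. We get $s\in\mathcal C$ with $s(x,0)=x$ and $s(x,x)=0$.

Any $h\in\mathcal C$ with $h(x,0)=h(x,x)=0$ is zero. Otherwise we could normalize it so that $h(0,y)=y$, and $h(h(x,y),y)$ would be a meet. In particular $\pi=s(0,\cdot)$ is a permutation. Put $x+y=s(x,\pi^{-1}y)$, so that $x+0=0+x=x$.

Within a maximal face, write $a\equiv b$ if $s(a,b)=0$. For $f\in\mathcal C$, consider

$$s\Big(s\big(f(x,\bar z),f(y,\bar z)\big),\ f\big(s(x,y),\bar0\big)\Big).$$

It vanishes on the $x$-axis, on each $z$-axis, and at $(x,x,\bar0)$. By the previous paragraph it also vanishes on the $y$-axis, so it is zero. Hence $a\equiv b$ implies $f(a,\bar z)\equiv f(b,\bar z)$. Applying this to each argument of $s$ gives symmetry and transitivity. So $\equiv$ is a congruence, and $\{0\}$ is a class.

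If $f$ and $g$ agree modulo $\equiv$ on the axes, then $s(f,g)$ vanishes on the axes, so $f\equiv g$. On the quotient, $+$ is therefore commutative and associative, and every operation is the sum of its axes. Also $x+\pi x=0$, so the quotient is a group. Multiplication by a prime is a permutation or zero. Thus, for one prime $p$, all the quotients are vector spaces over $\mathbb F_p$.

*The reduction.* Given a code over $\mathbb F_p$, compute its injective encoding map by a circuit of addition gates in which every wire belongs to a gate. Give each wire a copy of $K^2$ and each gate a copy of $K^3$. If $g$ is the operation of a gate, identify its input wires with $g(x,y,x)$ and $g(x,x,y)$, and its output wire with $g(x,y,y)$.

Let $m$ be the number of ternary operations on $K$. For each $m$-tuple of gates, add a copy of $K^{2m+1}$ with arguments $x_0,\dots,x_{2m}$. Identify the $i$th gate with the operation obtained by setting all arguments other than $x_{2i-1},x_{2i}$ equal to $x_0$. We apply the gadget lemma to these large copies.

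The objective sums every $\gamma$ over every tuple of variables in each output wire of the circuit. In a proper configuration, a trivial wire has excess zero over the values $\gamma(0)$. A nontrivial wire has excess between $1$ and a constant. Indeed, if its image had no violated tuple, then "$x$ if $y\neq0$, otherwise $0$" would be a meet there.

Given a nonzero message, represent each symbol $\lambda$ by a sum of $\lambda$ copies of $s(y,x)$. Give each gate the sum of its input wires in separate arguments, and each large copy the sum of its gates. These operations are safe with diagonal $0$. Mixing them with the constant $0$ shows that they lie in $\mathcal A$. The configuration is proper, and its nontrivial output wires are the support of the codeword.

Conversely, take a proper configuration. If the shared diagonal is nontrivial, so are all wires. Otherwise, apply $(*)$ to a nontrivial large copy. Its axes sum to zero modulo $\equiv$, so an axis other than $x_0$ is nontrivial. Hence some gate is nontrivial.

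Now apply $(*)$ to a large copy whose gates include every distinct gate operation. The resulting $\rho$ is defined on all gates and wires. There are a wire $w$ and a vertex $a$ with $\rho w(0,a)\ne0$. Choose a linear functional $\lambda$, on the quotient of a maximal face containing $a$, that is nonzero at this value. The values $\lambda(\rho w'(0,a))$, over all wires $w'$, form a nonzero evaluation of the circuit. So the nontrivial output wires contain the support of a nonzero codeword.

The optimal excess therefore approximates the minimum distance within a constant factor. □

Claims 2 and 3 prove part (b).

## 4 Exactness of the relaxed max-marginals

Assume (C1) and (C2). Call a configuration *cheap* if its energy is at most $t$, and suppose that at most $M$ are cheap. Put $\ell=\lceil C_0+\log NM\rceil$ with $C_0$ large. Asymptotic notation refers to growing $\ell$.

We show that every $t$-feasible $k$-local distribution can be conditioned to a point mass. That point is cheap by (1), so this proves (2). Every step involves $\ell^{O(1)}$ variables at a time, which determines $k$.

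### 4.1 From a fractional solution to many patterns

Let $n_0=\ell^{C_1}$, where the constant $C_1\ge4$ is chosen in claim 6. Consider the family of nonempty subsets of the supports of the variables. Conditioning can only shrink it. After boundedly many conditionings, we may assume that conditioning on $\ell^2n_0$ further variables never changes it.

If all its members are singletons, we are done. Suppose not. Take its maximal members as sorts, and give each variable a sort containing its support. Let $X$ be the box whose maximal face in sort $\tau$ is $\tau$. A point now defines a configuration.

A *pattern* on a set of variables gives each of them a label from its sort. The set is *shattered* if every pattern has positive probability. The next proof counts shattered sets, as in [2].

*Shattering lemma:* Some shattered set $S$ has $n_0$ variables of each nonsingleton sort.

*Proof:* We add one sort at a time. Suppose that the statement holds for the earlier sorts under every conditioning of the permitted size. Given $\pi$, let $\nu(\pi)$ count the shattered sets with $n_0$ variables of each earlier sort and any number of the next sort $\tau$. Then $\nu\ge1$.

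Some variable $v$ still has support $\tau$. A set that is shattered under every value of $v$ is counted twice in $\nu(\pi)$, with and without $v$. Hence

$$\sum_{a\in\tau}\nu(\pi,v=a)\le(|\tau|-1)\,\nu(\pi).$$

So some value multiplies $\nu$ by at most $1-1/|D|$. Repeating this $O(n_0\ell)$ times shows that $\nu(\pi)>(N+1)^{2^{|D|}n_0}$. Some counted set therefore has at least $n_0$ variables of sort $\tau$. Over all sorts we condition on fewer than $\ell^2n_0$ variables. □

Let $S'\subseteq S$ have at least $\ell^2$ variables of each nonsingleton sort. Patterns $u^1,\dots,u^j$ on $S$ are *generic* on $S'$ if there is no nontrivial operation $f$ on $X$ for which $f(u^1,\dots,u^j)$ agrees on $S'$ with a cheap configuration. For bounded $j$, patterns that are independent and uniform on $S'$ fail to be generic with probability at most $O(M)2^{-\Omega(\ell^2)}=2^{-\Omega(\ell^2)}$.

A *local solution* is a solution of the basic linear program. It has a distribution for each variable and each term, with consistent marginals. It *lies in* a frame if the support of each variable is a face. A variable is *pinned* if its support is a singleton. We use the standard rounding of [13].

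*Rounding lemma:* A local solution in a tied frame can be rounded to a random configuration without increasing the expected value of any term. Each outcome takes its labels in a descendant. For some admissible unary $\varphi$, it gives the label $\varphi(a)$ to every variable pinned at $a$.

*Proof:* Let $m$ be a common denominator, and represent each marginal by an $m$-tuple. Apply a random symmetric operation from (C1). At each term the tuples can be reordered so that their rows represent the distribution of that term. Now use (3). □

We also use the following form of duality. Suppose that all local solutions with labels in given lists have energy at least $c$. Then on those lists

$$E-c=\sum_{c'}\theta_{c'},\qquad\theta_{c'}\ge0, \tag{4}$$

where each $\theta_{c'}$ differs from $w_{c'}\gamma_{c'}$ by functions of its single variables.

Let $c_0$ be the least energy of a point in $U(X)$, or $\infty$ if there is none.

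*Floor lemma:* Let $f$ be admissible on $X$, and let $\bar u$ be generic. Every local solution in $f(X)$ that is pinned to $f(\bar u)$ on $S$ has energy at least $\min(c_0,t+1)$.

*Proof:* While the frame is untied, apply the diagonal of a random operation from a balanced distribution that contains an operation with constant diagonal. The expected energy does not increase. With probability one, we reach either a point of $U(X)$ or a tied frame. In the second case, round. The result agrees on $S$ with a nontrivial operation applied to $\bar u$, so it is not cheap. □

Taking $f$ to be the identity shows that $c_0\le t$. Put $\Delta=t+1-c_0$. A configuration is cheap exactly when its energy is below $c_0+\Delta$.

Take an admissible operation whose diagonal is a point of energy $c_0$. Follow it by an admissible operation onto a terminal box $A$ that has the fewest faces among its descendants. If $A$ is untied, follow this by $\zeta$. The composite $\Phi$ has image $A$ and a constant diagonal, which we call $0$.

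We have $E(0)=c_0$. Indeed, a balanced distribution applied to the first point yields points of $U(X)$ with average energy at most $c_0$, so each has energy $c_0$.

Given patterns $u^1,\dots,u^j$, let $x^1,\dots,x^j$ be independent copies of our distribution conditioned on them, and put $z=\Phi(x^1,\dots,x^j)$. Call a function *positive* if, on the supports of the variables, it is a nonnegative combination of the functions $t-E(x^i)$ and of nonnegative functions of $r$ variables of the copies. By (1), products of $\ell^{O(1)}$ positive functions have nonnegative expectation.

*Claim 4:* There are constants $\alpha$ and $p_0>0$ with these properties.

1. For generic patterns, $\alpha\Delta-(E(z)-c_0)$ is positive.
2. For independent identically distributed patterns, $z_c=0$ with probability at least $p_0$ at each term $c$.

*Proof:* Let $\omega$ be balanced and contain $\Phi$. For every $f$ in its support, $E(f(\bar x))-c_0$ is positive. This follows from the floor lemma and (4) if $f$ is nontrivial, and from the definition of $c_0$ otherwise. Summing (3) over the terms gives part 1 with $\alpha=1/\omega(\Phi)$.

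The tuples $x^1_c,\dots,x^j_c$ are independent and identically distributed. They coincide with probability at least $|D|^{-rj}$, and then $z_c=0$. □

The plan is to intersect independent copies of $z$. The intersection vanishes on most terms but still takes many patterns on $S$. We will turn this into too many cheap configurations.

### 4.2 The tied case

*Claim 5:* $A$ is not tied.

*Proof:* Suppose that it is.

*Step 1: symmetric operations within $A$.* The diagonal of a return maps a descendant onto $A$, by minimality. Iterating diagonal distributions until $A$ is reached gives a unary fractional polymorphism from any descendant into $A$. Compose these with the operations of (C1).

The resulting diagonals are permutations of $A$ that increase no factor value in expectation. Considering the level sets of each factor from the lowest upward shows that they preserve all factor values. We may therefore compose with their inverses. This gives, in every arity $m$, a fractional polymorphism $\omega_m$ of symmetric operations into $A$ whose diagonals are the identity. Rounding with these operations preserves pins.

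Let $\mathcal C$ consist of the compositions of these operations and the constant $0$. Choose a nontrivial member whose image generates a smallest box $A'$ closed under all the $\omega_m$. Every nontrivial member with image in $A'$ then generates $A'$.

A single composition of operations from the $\omega_m$ maps a box onto its closure. To see this, note that two operations with identity diagonal, composed on disjoint blocks, have an image containing both of their images.

*Step 2: an optimum that vanishes on $S$.* Split $S$ evenly into groups $S_1,\dots,S_{\ell^2}$. Let $z^*$ be an optimal configuration in $A'$ subject to vanishing on $S$. We show that $z^*$ remains optimal when some group is released.

Otherwise there are configurations $z_i$ in $A'$, better than $z^*$, that vanish on $S\setminus S_i$. For $\Omega(\ell^2)$ indices $i$, the set of pairs (sort, label) used by $z_i$ on $S_i$ is the same. For a nonempty set $J$ of these indices, some operation in $\omega_{|J|}$ maps $(z_i)_{i\in J}$ to a configuration better than $z^*$. That configuration is nonzero somewhere on $S$. By symmetry, it is nonzero on $S_i$ exactly when $i\in J$. This gives more than $M$ cheap configurations.

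Let $S'$ be a group that can be released, and put $\Lambda=c_0-E(z^*)\ge0$. By rounding and (4), $E-E(z^*)=\sum_c\theta_c$ with $\theta_c\ge0$, for labels in $A'$ and with $S\setminus S'$ pinned at $0$.

There is also a binary $s\in\mathcal C$ such that $s(\cdot,0)$ is nontrivial on $A'$ and

$$E(s(0,z^*))\le c_0-\Lambda/2. \tag{5}$$

If $\Lambda=0$, take the first projection. Otherwise take $s$ from $\omega_2$ satisfying (5). Then $s(0,z^*)\neq0$, and symmetry gives the nontriviality.

*Step 3: intersections.* Draw all patterns uniformly on $S'$, with one fixed pattern on $S\setminus S'$. Let $z^1,z^2,\dots$ be independent copies of $z$. For $g\in\mathcal C$ and generic patterns, let $e(g)$ be the energy of the local solution $g(z^1,z^2,\dots)$.

If $g$ is trivial, $e(g)=c_0$. Otherwise rounding gives $e(g)\ge c_0+\Delta$. These lower bounds, claim 4 and induction on the composition using (3) give

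$$e(g)\le c_0+O_g(\Delta). \tag{6}$$

For $m>\alpha$, the average of $e(f(x,0,\dots,0))$ over $\omega_m$ is less than $c_0+\Delta$. So some symmetric $f$ has all its axes trivial. On any nontrivial sub-box of $A'$ containing $0$, a minimal restriction of this $f$ has at least two arguments and is absorbing in each.

Start with a member of $\mathcal C$ that maps $A$ onto $A'$, and call its copies *blocks*. Follow it by $j$ layers of these restrictions, each chosen for the image of the previous layer. Finish with an operation of bounded arity onto $A'$. The result $H\in\mathcal C$ has $n=2^{O(j)}$ arguments. If $H(\bar z)_c\neq0$, then in one of boundedly many sets of at least $2^j$ blocks, every block has a nonzero input at $c$.

*Step 4: the energy.* Let $Y=s(H(\bar z),z^*)$. By (5), its energy is at most

$$c_0-\Lambda/2+\sum_c\tilde{\mathbb E}\big[\theta_c(Y_c)\,1_{H(\bar z)_c\ne0}\big]. \tag{7}$$

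At most $R=|D|^r$ distinct tuples occur among the $z^i_c$. So $H(\bar z)_c=g(\bar z^I)_c$ for some set $I$ of $R$ copies and some $R$-ary operation $g$ obtained by identifying arguments of $H$. The number of possible $g$ is bounded independently of $j$. For generic patterns, (3), (6) and the optimality of $z^*$ give

$$\sum_c\tilde{\mathbb E}\,\theta_c\big(s(g(\bar z^I),z^*)_c\big)=O(\Delta+\Lambda).$$

Blocks disjoint from $I$ are independent of the copies in $I$. Each has only zero inputs at $c$ with probability bounded below, by claim 4. Sum over $I$ and $g$. The expectation of the sum in (7), restricted to generic patterns, is then at most

$$n^R\,2^{-\Omega(2^j)}\,O(\Delta+\Lambda).$$

For a large constant $j$, some generic patterns therefore make (7) smaller than $c_0+\Delta$. Rounding gives a cheap configuration that agrees on $S'$ with a nontrivial operation applied to those patterns. This is a contradiction. □

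### 4.3 The untied case: lowering the energy

Now $A$ is untied, grounded and pointed. From here on, $\mathcal C$ denotes the safe operations from $A$ into $A$ that fix $0$. By the ground lemma and minimality, **every nontrivial member of $\mathcal C$ is onto $A$**.

Follow a meet from (C2) by a return, and take a minimal restriction. This gives a meet in $\mathcal C$. By composition, $\mathcal C$ has meets of all arities in an arithmetic progression.

Define the capped violation

$$V(x)=\sum_c\min(w_c/\Delta,\,1)\;1[x_c\text{ is violated}].$$

If $V(x)<1$, then $E(x)\le c_0+O(\Delta V(x))$. In a grounded tied frame, rounding increases the expected violation by at most a constant factor, since no term can fall below its value at $0$. Hence:

$(**)$ A local solution in a grounded tied frame with $\tilde{\mathbb E}V=o(1)$ has a cheap rounding.

Call a $(q+r)$-local distribution *$(q,\delta)$-good* if

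$$\tilde{\mathbb E}[V1_Q]\le\delta\Pr(Q)+2^{-q}$$

for every event $Q$ on $q$ variables. For a safe operation, $V(f(z^1,\dots,z^n))\le\sum_iV(z^i)$. So the bounds add when the inputs are independent.

Put $d=\ell^2$.

*Claim 6:* Let $\tau$ be a sort with at least two vertices in $A$. There are $d$ variables of sort $\tau$, called *centers*, such that each assignment of vertices of $A$ to them is pinned by some $(\ell^7,\ell^{-15})$-good distribution in $A$.

*Proof:* Let $H\in\mathcal C$ be a meet of arity $n=\Theta(\log\ell)$. Put $Z=H(z^1,\dots,z^n)$, with independent uniform patterns on $S$.

Since $H$ is safe and $A$ is grounded, the excess of $Z$ over $\gamma_c(0)$ at a term is at most a constant times the sum of the excesses of the $z^i$. Suppose that the patterns of each $z^i$ are generic. By claim 4, for a suitable $T=\Theta(n\Delta)$, both

$$p=(E(Z)-c_0)/T\qquad\text{and}\qquad1-p$$

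are positive.

The excess of $z^i$ at a term matters only if all other copies are nonzero there. By Markov's inequality, at least half of the pattern choices are generic and satisfy $\tilde{\mathbb E}p\le\varepsilon:=4(1-p_0)^{n-1}$.

For such a choice, reweight the distribution by $(1-p)^\kappa$, where $\kappa=\lfloor1/(2\varepsilon)\rfloor$. The normalizing constant is at least $1-\kappa\tilde{\mathbb E}p\ge1/2$. Consider the polynomial

$$2^{-q}+(q/\kappa-p)(1-p)^\kappa.$$

In the Bernstein basis, its coefficient of $p^i(1-p)^{2\kappa-i}$ is $2^{-q}\binom{2\kappa}i+\frac{q-i}\kappa\binom\kappa i$. This is nonnegative, since $\binom{2\kappa}i\ge2^i\binom\kappa i$. So after reweighting,

$$\tilde{\mathbb E}[p1_Q]\le(q/\kappa)\Pr(Q)+2^{1-q}.$$

Term by term, $V(Z)\le O(n)p$. Take $q=2\ell^7$ and a large enough constant in $n$. Then $Z$ is $(\ell^7,\ell^{-15})$-good, and $\kappa=\ell^{O(1)}$.

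It remains to find the centers. The values of $Z$ at the $n_0$ variables of sort $\tau$ in $S$ are independent. Each vertex has probability at least $\vartheta=\ell^{-O(1)}$, because $H\circ\Phi$ is onto. The patterns of $Z$ that we have obtained have measure at least $1/2$.

We use a form of the bound in [12]. If a family does not realize all patterns on any $d$ coordinates, its measure is at most $\Pr[\mathrm{Bin}(n_0,\vartheta)<d]$. To prove it, delete a coordinate. The measure is at most $\vartheta$ times that of the patterns with all extensions, plus $1-\vartheta$ times that of the patterns with some extension. Apply induction with $d-1$ and $d$, respectively.

Choosing $C_1$ so that $n_0\ge4d/\vartheta$ completes the proof. □

### 4.4 The untied case: reducing to set operations

We cannot round in $A$, because it is untied. We first shrink the lists of labels, using idempotent powers as in tame congruence theory [9].

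Call a pointed frame *unsigned* if every nontrivial safe operation is nonconstant on $\{0,a\}^j$ for some vertex $a$.

A *list system* consists of an integer $m$ and sets $L(\bar y)$ of vertices containing $0$, one for each $\bar y\in A^m$ and in the same sort. For every $n$, we require a nontrivial operation $P_n(x,\bar y^1,\dots,\bar y^n,\bar w)\in\mathcal C$ that is absorbing in $x$ and always takes values in $\bigcap_iL(\bar y^i)$. We call the $\bar y^i$ *references* and $\bar w$ *parameters*. The choice $m=0$, $L=A$, $P_n=x$ is an example.

Choose a system whose largest list is as small as possible. Subject to this, make it minimal under inclusion. Let $\mathcal L$ be the pointed frame generated by its lists.

*Claim 7:* The $P_n$ can be chosen so that $P_n(\cdot,\bar y,\dots,\bar y,\cdot)$ is onto $L(\bar y)$ for every $\bar y$. The frame $\mathcal L$ is unsigned.

*Proof:* Take an operation with very many references, and an input where it is nonzero. Many references have the same value at this input. Treat the others as parameters, and divide the equal ones into blocks of $n$.

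For a block $B$, let $L_B(\bar y)\subseteq L(\bar y)$ be the set of values taken when its references equal $\bar y$ and everything else is arbitrary. If some $L_B$ equals $L$, we have $P_n$. Otherwise one fixed $L'\neq L$ occurs for arbitrarily many blocks. Identifying the references within each such block shows that $L'$ is a smaller list system, which is impossible.

Now suppose that $\mathcal L$ is not unsigned, and take a counterexample $g$ with the fewest arguments. It has at least two. It becomes trivial if any argument is set to $0$ or if two arguments are identified.

Substitute $P_1$ for each argument of $g$, with a common reference and separate other inputs. This gives a nontrivial safe operation $\hat g$ on $A$ that takes all values of $g$. Let $\rho$ be a minimal restriction of a return from its image. For $x\in L(\bar y)$, put

$$G(x;\bar y,\bar u)=\rho\big(g(x,b_2,\dots,b_j),\hat g,\dots,\hat g\big).$$

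Each $b_i$ is a value of $P_1$ with reference $\bar y$. The tuple $\bar u$ collects the other inputs of the $b_i$ and the separate inputs of the copies of $\hat g$. Substituting $P_1$ for $x$ gives a nontrivial member of $\mathcal C$, so $G$ takes every vertex of $A$ as a value.

Define

$$L'(\bar y,\bar u)=\{0\}\cup\{x\in L(\bar y):G(x;\bar y,\bar u)\ne0\}.$$

If $b_2=0$, this set is $\{0\}$. Otherwise it omits $b_2\in L(\bar y)$. So its largest list is smaller than that of $L$. We obtain a contradiction by showing that $L'$ is a list system.

Fix $n$. A meet in $\mathcal C$ of large arity is nonzero at an input in which some label occurs $n$ times. Call it $h$, with these $n$ arguments first. Put

$$\Psi(x)=h\big(G(b;\bar y^1,\bar u^1),\dots,G(b;\bar y^n,\bar u^n),\bar w'\big),\qquad b=P_n(x,\bar y^1,\dots,\bar y^n,\bar w).$$

As a function of all its inputs, $\Psi$ belongs to $\mathcal C$ and is absorbing in $x$. It is nontrivial by the first part of the claim, so it is onto. Every nonzero label therefore has a nonzero predecessor under $\Psi$, for some values of the other inputs.

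Put $q=|D|!$, and let $\Psi_1,\dots,\Psi_q$ be copies of $\Psi$ whose other inputs are separate. Following predecessors around a cycle shows that $\Psi_q\cdots\Psi_1$ has a nonzero fixed point for some values of these inputs. Let $e=(\Psi_q\cdots\Psi_1)^q$. Then $e(e(x))=e(x)$ for all inputs, so $e(x)\ne0$ implies $\Psi_1(e(x))\ne0$.

Let $P'_n$ be the value $b$ inside $\Psi_1(e(x))$. This operation is nontrivial and absorbing in $x$. Whenever it is nonzero, all $n$ values of $G$ in $\Psi_1$ are nonzero. So it is the required operation for $L'$. □

*Lifting lemma:* Let $K$ be grounded and have a safe operation $\zeta$ with image $K$ and diagonal $0$. Let $K'$ be a subframe. Suppose that for every $j$ there are safe operations $e=(e_1,\dots,e_j)$ on $K$ that fix $0$ and whose joint range is exactly $K'^j$. Then $f(e)$ is admissible on $K$ whenever $f$ is admissible on $K'$, and $K'$ is grounded.

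*Proof:* Let $\omega$ be balanced and contain $f$. Put weight $\varepsilon$ on each of $\zeta$, $\omega(e)$ and $\omega(e)\circ\zeta$, and the rest on the constant $0$. For small $\varepsilon$ this satisfies (3), as in the ground lemma.

If $g$ is nontrivial, then $g(e)\circ\zeta$ is nontrivial with diagonal $g(0,\dots,0)$. So the mixture is balanced. Finally, the images of $f$ and $f(e)$ have the same vertices. □

Using $P_1$ with a common reference, we see that $\mathcal L$ is grounded. The next claim gives each variable one fixed list.

*Claim 8:* Let $f$ be a safe operation on $\mathcal L$, and suppose that $f(\bar b)\ne f(\bar0)$. There are $d$ centers and a face $F_v$ of $f(\mathcal L)$ for each variable $v$ with the following property. For every set $J$ of centers, some $(\ell^6,O(\ell^{-8}))$-good distribution takes its labels in the $F_v$ and is pinned to $f(\bar b)$ on $J$ and to $f(\bar0)$ on the other centers.

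*Proof:* Take $n=\ell^7$, and choose $\bar y$ such that $L(\bar y)$ contains the entries of $\bar b$. Write $b_i=P_n(a_i,\bar y,\dots,\bar y,\bar w_i)$. By identifying parameters with equal values, we may assume that there are boundedly many.

Apply $f$ to these operations, with common references. Supply each input with an independent sample from claim 6. On the centers, the references and parameters have their chosen values. The input for $a_i$ equals $a_i$ on $J$ and $0$ on the other centers. The output has the required pins and is a safe function of $O(\ell^7)$ samples.

The $n$ references are identically distributed and do not depend on $J$. Let $\bar y_v$ be their most likely value at $v$, and put $F_v=f(L(\bar y_v),\dots,L(\bar y_v))$. Except with probability $2^{-\Omega(n)}$, some reference equals $\bar y_v$, and the output then lies in $F_v$. Replace any output outside $F_v$ by $f(\bar0)$. This adds at most $O(N^r)2^{-\Omega(n)}$ to each expected violation. □

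*Claim 9:* $\mathcal L$ has no tied descendant.

*Proof:* Otherwise, choose a tied image $f(\mathcal L)$ with the fewest faces. Its admissible unary operations are injective. Apply claim 8 and $(**)$ for every $J$. The cheap configuration obtained, together with the unary operation used in rounding, determines $J$. So there are $\Omega(2^d)>M$ cheap configurations. □

*Claim 10:* $\mathcal L$ has a grounded, pointed, unsigned descendant $B$ with these properties.

1. Some nontrivial safe unary operation maps the faces of $\mathcal L$ into faces of $B$ and sends $0$ to $0$.
2. Every nontrivial safe unary operation on $B$ is injective.
3. Some safe operation $x\setminus y$ preserves each maximal face of $B$ and satisfies $x\setminus0=x$ and $x\setminus x=0\setminus x=0$.

*Proof:* Call a nontrivial safe operation $f$ *plain* if, for every $a$, it maps $\{0,a\}^j$ into $\{0,f(a,0,\dots,0)\}$. Plain operations are closed under composition on disjoint blocks. Their images of unsigned frames are unsigned, as one sees by composing with any nontrivial safe operation on the image. On an unsigned frame, their *unary part* $f(x,0,\dots,0)$ is nontrivial. By claim 9 and the ground lemma, all nontrivial safe operations considered here are admissible.

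Starting from $\mathcal L$, move to images under plain operations, carrying the point along. Choose $B$ with the fewest faces in a closed, strongly connected class of these moves. Unary operations are plain, so (1) and (2) follow.

Since $B$ is untied and unsigned, identifying arguments gives a nontrivial safe binary $g$ with constant diagonal. Let $h$ be a meet on $g(B)$, given by (C2). The operation $h\circ g$ is nonzero at some input from $\{0,a\}$. Each of its input pairs is then $(a,0)$ or $(0,a)$.

Replace every $a$ by $x$, replace the $0$ in the first pair by $y$, and keep the other zeros. The resulting safe operation $\delta$ satisfies $\delta(x,x)=\delta(0,y)=0$ and $\delta(a,0)\ne0$. So it is plain.

Let $\psi$ be the unary part of a plain operation from $\delta(B)$ back onto $B$. Then $\pi(x)=\psi(\delta(x,0))$ is the unary part of a plain operation, so it permutes the vertices and faces of $B$. Put $x\setminus y=\pi^{-1}\psi(\delta(x,y))$. It has the stated identities. The image of a maximal face is a face containing it, and hence equals it. □

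Write $x\wedge y=x\setminus(x\setminus y)$.

*Support lemma:* In each maximal face of $B$, the labels can be assigned finite sets $\mathrm{supp}(a)$ such that

$$\mathrm{supp}(a\setminus b)=\mathrm{supp}(a)\setminus\mathrm{supp}(b),\qquad\mathrm{supp}(a)=\emptyset\iff a=0.$$

The frame $B'$ generated by the classes of labels with equal support is grounded and tied.

*Proof:* On $\{0,a\}$, the operation is Boolean difference. Since $B$ is unsigned, an expression in $\setminus$ that is identically zero on Boolean inputs is zero on $B$.

List the face as $\bar a=(a_1,\dots,a_m)$. For nonempty $I\subseteq\{1,\dots,m\}$, let $\chi_I$ be an expression that equals $1$ only at the Boolean point $1_I$. Call $I$ a *bit* if $\chi_I(\bar a)\ne0$.

An expression $g$ vanishes at $\bar a$ exactly when $g(1_I)=0$ for all bits $I$. In one direction, $g(1_I)=1$ makes $\chi_I\setminus g$ identically zero, so $g(\bar a)=0$ forces $\chi_I(\bar a)=0$. In the other, subtract from $g$ all $\chi_I$ for which $I$ is not a bit. The result is identically zero and has the value $g(\bar a)$ at $\bar a$.

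Let $\mathrm{supp}(a_i)$ be the set of bits containing $i$. Applying the criterion to $x_i$ gives the second property. If $a_l=a_i\setminus a_j$, applying it to the two differences between $x_l$ and $x_i\setminus x_j$ gives the first.

The operations $e_i=x_i\wedge x_1\wedge\dots\wedge x_j$, bracketed from the left, have outputs of equal support. They fix every tuple in $B'^j$. So the lifting lemma applies with $\zeta(x,y)=x\setminus y$, and $B'$ is grounded.

Suppose that an admissible $f$ on $B'$ had constant diagonal. Then $f(e)$ would be nontrivial and safe on $B$. But $e$ maps $\{0,a\}^j$ to constant tuples, so $f(e)$ is constant there. This is impossible because $B$ is unsigned. □

### 4.5 The untied case: fixing the supports

To round in $B'$, we must make the supports deterministic.

Apply claim 8 to the unary operation of claim 10, and enlarge each list to a maximal face of $B$. Let $\mu$ be the uniform mixture of the distributions over all $J$. It is $(\ell^6,O(\ell^{-8}))$-good.

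Regard a sample as the set of bits in the supports of its variables. There are $O(N)$ bits in all. Choose a bit from the nonzero pinned label of each center. Under $\mu$ these $d$ *center bits* are independent and uniform. A sample *separates* two bits if it contains exactly one of them.

*Claim 11:* There are disjoint nonempty sets of bits $W_1,\dots,W_d$ with the following property. For every $J\subseteq\{1,\dots,d\}$, some $(d+r)$-local distribution in these lists has support exactly $\bigcup_{i\in J}W_i$ and satisfies $\tilde{\mathbb E}V=o(1)$.

*Proof:* Put $\eta=2^{-\ell^4}$. Let $x$ be a sample from $\mu$, conditioned to contain all center bits. We construct the $W_i$ in turn, and retain all conditioning applied to $x$.

In round $i$, ignore the bits in the earlier sets. Choose a center bit $\beta$ outside them, and put $Z=x$. Throughout the round, $Z$ is an intersection of independent conditioned samples and complements of such samples, and it contains $\beta$ with probability one.

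At step $j=0,1,\dots$, look for a bit $\beta'$ such that

- $\Pr(\beta'\in Z)\ge0.9$, and
- $\mu$ separates $\beta$ from $\beta'$ with probability at least $\eta^{j+1}$.

If there is one, condition on $\beta'\in Z$. This is a product event, so the samples remain independent. Take a fresh sample $y$, conditioned on the more likely way of separating the two bits. One of $Z\wedge y$ and $Z\setminus y$ contains $\beta$ with probability one, and the other contains $\beta'$. Keep the one of smaller expected size, together with its bit.

The expected size falls by a factor of at least $1.8$. It is always at least one, so the round ends after $O(\ell)$ steps. Let $\beta_i$ be the final bit, and let $W_i$ consist of the bits that belong to $Z$ with probability at least $0.9$.

The distribution $\mu$ separates each bit of $W_i$ from $\beta_i$ with probability less than $\eta$. So $W_i$ contains at most one center bit, and all $d$ rounds can be performed.

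Over all rounds, $x$ is conditioned on an event of probability $2^{-O(\ell^3)}\ge\eta^{1/2}$. More generally, every sample present at step $j$ is conditioned on an event of probability at least $\eta^{j+1/2}$. At the end of the round, each sample therefore separates a given bit of $W_i$ from $\beta_i$ with probability at most $\eta^{1/2}$. The same bound holds for the final version of $x$, which contains every $\beta_i$.

Let $Z_i$ be the intersection of $\ell^2$ independent copies of the final $Z$ of round $i$. Each bit outside the earlier sets belongs to $Z_i$ exactly when it belongs to $W_i$, except with probability $2^{-\Omega(\ell^2)}$. Subtracting $Z_1,\dots,Z_{i-1}$ gives $T_i$, whose support is $W_i$ with an error of the same order at each bit. Subtract all $T_i$ with $i\in J$ from the final $x$, and subtract the result from $x$. With an error of this order, the support is now $\bigcup_{i\in J}W_i$.

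This is a safe function of $O(\ell^7)$ samples. Each is conditioned on $O(\ell^3)$ variables, by an event of probability $2^{-O(\ell^5)}$. By goodness, each has expected violation $O(\ell^{-8})$. The total is $O(1/\ell)$.

Finally, replace any label with the wrong support by one with the right support. This adds $O(N^r)2^{-\Omega(\ell^2)}=o(1)$. □

For each $J$, condition this distribution on the labels of the variables that carry $\beta_1,\dots,\beta_d$. Choose an outcome that does not increase $\tilde{\mathbb E}V$. The result is a local solution in $B'$ whose pins determine $J$.

By $(**)$ it has a cheap rounding. The unary operation applied to its pins is nontrivial and safe, so it is injective by claim 10. There are boundedly many such operations. We have therefore produced $\Omega(2^{\ell^2})>M$ cheap configurations.

This contradiction shows that all supports in section 4.1 are singletons. Equation (2) follows, and claim 1 completes the proof of the theorem. □

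## 5 Discussion

For every fixed finite set of finite-valued factors, the difficulty of finding many good configurations is already visible at a constant length of the list. If $\mathrm P\ne\mathrm{NP}$ and the top $M_0$ configurations can be found in polynomial time, then the top $M$ can be found in quasi-polynomial time for every $M$. The same relaxation serves in all these cases, including those in which general conditional max-marginals are NP-hard to compute.

This gives a provable algorithm based on relaxed max-marginals, of the kind Yanover and Weiss asked about. The guarantee concerns the linear program (1). It says nothing about the accuracy of ordinary loopy belief propagation, and the exponents in the proof are far too large for practical use.

Three questions remain open. We do not know whether the quasi-polynomial bound can be made polynomial, even for fixed $M$. We have not given a procedure that decides (C1) and (C2) from the factor tables. Finally, a classification that allows hard constraints would have to include linear equations over finite fields, and would need algorithms beyond this relaxation.

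## References

[1] P. Aglianò and A. Ursini. On subtractive varieties II: general properties. *Algebra Universalis*, 36, 1996.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings FOCS*, 2021.

[3] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. arXiv:1010.1481.

[4] D. Batra. An efficient message-passing algorithm for the M-best MAP problem. In *Proceedings UAI*, 2012.

[5] Q. Cheng and D. Wan. A deterministic reduction for the gap minimum distance problem. In *Proceedings STOC*, 2009.

[6] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23, 1994.

[7] M. Fromer and A. Globerson. An LP view of the M-best MAP problem. In *Proceedings NIPS*, 2009.

[8] P. Fulla, H. Uppman, and S. Živný. The complexity of Boolean surjective general-valued CSPs. arXiv:1702.04679.

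[9] D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. American Mathematical Society, 1988.

[10] D. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

[11] A. Karlin, C. Mathieu, and C. T. Nguyen. Integrality gaps of linear and semi-definite programming relaxations for knapsack. In *Proceedings IPCO*, 2011.

[12] M. Karpovsky and V. Milman. Coordinate density of sets of vectors. *Discrete Mathematics*, 24, 1978.

[13] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44, 2015. Theorem numbers refer to arXiv:1311.4219.

[14] E. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18, 1972.

[15] G. Matl and S. Živný. Using a min-cut generalisation to go beyond Boolean surjective VCSPs. arXiv:1901.07107.

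[16] D. Nilsson. An efficient algorithm for finding the M most probable configurations in probabilistic expert systems. *Statistics and Computing*, 8, 1998.

[17] H. Schnoor and I. Schnoor. Enumerating all solutions for constraint satisfaction problems. In *Proceedings STACS*, 2007.

[18] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63, 2016. Theorem numbers refer to arXiv:1210.2987.

[19] V. Vazirani and M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. In *Proceedings ICALP*, 1992.

[20] C. Yanover and Y. Weiss. Finding the M most probable configurations using loopy belief propagation. In *Proceedings NIPS*, 2003.
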